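\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbf I}
\newcommand{\eps}{\varepsilon}
\newcommand{\tP}{\widetilde P}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Nl}{N_{\mathrm{lin}}}
\newcommand{\Nf}{N_{\mathrm{frac}}}

\title{\bf Fair Classification with Noisy Protected Attributes:\\
Optimal Guarantees for Every Noise Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a dataset must be for a fair classifier to be learnable when
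protected attributes are seen only through a known noise matrix. We strengthen
the guarantee of Celis, Huang, Keswani and Vishnoi for linear-fractional fairness
metrics by replacing their norm of the inverse matrix with two variances. This
removes a logarithmic factor and can save a factor quadratic in the number of
groups. For statistical rate and false discovery rate with small tolerance, we
prove lower bounds against all algorithms. They match up to universal constants,
for each non-singular noise matrix individually.
\end{abstract}

\tableofcontents

\section{Introduction}

A group fairness constraint asks a classifier to perform comparably on each of
$p$ protected groups. The 80\% rule, for example, asks that no group be selected
at less than $\tau=0.8$ times the rate of another. Checking such a constraint
requires each person's group, and the recorded group is often misreported,
imputed, or randomized for privacy.

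Celis, Huang, Keswani and Vishnoi \cite{CHKV} model this by recording group $i$
as group $j$ with known probability $H_{ij}$. Suppose the classifiers have
VC-dimension $t$, and that the samples counted in each group's performance under
the best fair classifier $f^\star$ make up at least a $\lambda$ fraction of the
data. Their main theorem gives a classifier that, with probability $1-\beta$, is
as accurate as $f^\star$ and has fairness at least $\tau-3\delta$ on the
uncorrupted dataset, once the dataset size $N$ is of order
\begin{equation}\label{eq:old}
\frac{M^2}{\lambda^2\delta^2}\Big(t\ln\frac{50M}{\lambda\delta}+\ln\frac p\beta\Big),
\qquad M:=\max_i\sum_j|(H^{-1})_{ji}|\ge 1 .
\end{equation}
This bound does not shrink to zero as the noise vanishes, and it comes with no
lower bound. We ask what a given matrix $H$ actually costs.

\subsection{Our contributions}

We give a denoised program whose required dataset size never exceeds
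\eqref{eq:old}, up to constants, and is often polynomially smaller
(Theorem~\ref{thm:upper}). We prove matching lower bounds for every non-singular
$H$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}).

The answer is simplest for statistical rate in the setting of \cite{CHKV}, where
$H_{ii}>1/2$. Take $\tau=0.8$, and let $p\lambda$, $p\beta$ and $\delta$ be below
a small constant. For \emph{every} class of VC-dimension $t\ge4$, the optimal
dataset size is
\begin{equation}\label{eq:new}
\Theta\Big(\frac{\kappa}{\lambda^2\delta^2}\Big(t+\ln\frac p\beta\Big)\Big),
\qquad \kappa:=\max_{i\ne j}H_{ij}+\max_{i\ne j}\big((H^{-1})_{ij}\big)^2,
\end{equation}
provided $\delta$ is below a constant multiple of $\kappa/\lambda$. This proviso
is necessary. Once $\delta$ exceeds a larger multiple of $\kappa/\lambda$, size
$O(\ln(p/\beta)/(\lambda\delta))$ suffices whatever the VC-dimension.

We also separate two reasons why $\lambda$ may be small: a group may be rare, or
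the measured event may be rare. Only the first costs $\lambda^{-2}$. The second
costs $\lambda^{-1}\ln(1/\lambda)$.

\subsection{Techniques}

We keep the unbiased estimates of \cite{CHKV} and split the error for a group
into the part caused by its own members and the part caused by everyone else. The
two parts have different variances and range over sets of different sizes, so we
localize them separately. Inequalities that use both $HH^{-1}=I$ and $H^{-1}H=I$
then bound the entries of $H^{-1}$ by these variances.

The lower bound faces an obstacle that is absent from i.i.d.\ learning. Fairness
is judged on the dataset itself, so without noise the problem is trivial. A random
hard dataset must therefore fluctuate less than the noise does. We achieve this
by moving a small number of individuals between groups, along the least
favourable direction of the Cram\'er--Rao bound. Choosing the group of largest
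variance ensures that no other group has to move by more.

\subsection{Related work}

\paragraph{Noise-tolerant fair classification.}
The closest work is \cite{CHKV}. From it we take the model, the estimates, and
the plan of showing that $f^\star$ is feasible while unfair classifiers are not.
Additive constraints under noise are treated in \cite{Lamy,AKM,Wang}. Mozannar,
Ohannessian and Srebro \cite{MOS} give population guarantees for additive
equalized odds under randomized response. Their fairness bound is free of the
complexity of the class, but their excess error is not. We know of no earlier
matching bounds for a general noise matrix.

\paragraph{Adversarial perturbations.}
Celis, Mehrotra and Vishnoi \cite{CMV} prove nearly tight bounds against an
adversary, where the violation does not vanish as $N$ grows. They note that it is
unclear whether the assumption on $\lambda$ is needed under flipping noise.
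Remark~\ref{rem:lambda} shows that, for the guarantee of \cite{CHKV}, it is.

\paragraph{Noise in labels.}
Correcting by the inverse matrix goes back to \cite{Warner} and was brought to
label noise in \cite{Nat}. For general matrices, van Rooyen and Williamson
\cite{vRW} give upper bounds through a norm of the inverse and lower bounds
through a contraction coefficient. These need not agree. Diochnos, Lin and Yu
\cite{DLY} give upper bounds for precision and recall under symmetric label noise.

\paragraph{Localized bounds.}
Lemma~\ref{lm:relative} is a variance-sensitive form of the relative
approximation bound of \cite{LLS}, proved by the standard localization argument
\cite{GK}. Obtaining a factor $t\ln(1/\lambda)$ from sparse hypotheses is also a
known device \cite{MN,HY}.

\section{The model}

The dataset $S=\{(x_a,z_a,y_a)\}_{a\in[N]}$ is fixed, with features
$x_a\in\mathcal X$, groups $z_a\in[p]$ for some $p\ge2$, and labels
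$y_a\in\{0,1\}$. The class $\F\subseteq\{0,1\}^{\mathcal X}$ has VC-dimension at
most $t$, where $t\ge1$. The empirical risk $\Err(f)$ depends only on $f$, the
features and the labels. For $A\subseteq[N]$, let $P(A)=|A|/N$ and
$P_i(A)=|\{a\in A:z_a=i\}|/N$. We write $C$ and $c$ for large and small positive
universal constants, which may change between occurrences.

\begin{definition}[\bf Group performance \cite{CHKV}]
A metric $q$ is given by two events $\xi(f),\xi'(f)$, each decided for sample $a$
by a known function of $(x_a,y_a,f(x_a))$. Let $A'_f$ be the set of samples
satisfying $\xi'(f)$, and $A_f$ the set satisfying both. Put
\[
q_i(f)=\frac{P_i(A_f)}{P_i(A'_f)},\qquad
\Omega(f)=\frac{\min_iq_i(f)}{\max_iq_i(f)},
\]
with $\Omega(f)=0$ if a denominator vanishes. Such metrics are called
\emph{linear-fractional}. A metric is \emph{linear} if $A'_f=A'$ is the same for
all $f$.
\end{definition}

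Statistical rate (SR) is the linear metric $\Pr[f=1\mid Z=i]$. False discovery
rate (FDR) is $\Pr[Y=0\mid f=1,Z=i]$. Given $\tau\in(0,1]$, let $f^\star$ minimize
$\Err(f)$ over $f\in\F$ subject to $\Omega(f)\ge\tau$.

\begin{definition}[\bf Flipping noise]
Let $H\in[0,1]^{p\times p}$ be row-stochastic. The observed dataset $\widehat S$
replaces each $z_a$ independently by $\hat z_a$, where
$\Pr[\hat z_a=j]=H_{z_aj}$. Unless stated otherwise, $H$ is non-singular. We do
not require $H_{ii}>1/2$.
\end{definition}

\begin{problem}\label{prob}
Given $\widehat S$, $H$, $\tau$ and $\delta,\beta\in(0,1)$, output with
probability at least $1-\beta$ a classifier $f$ with $\Err(f)\le\Err(f^\star)$
and $\Omega(f)\ge(1-\delta)\tau$.
\end{problem}

This implies $\Omega(f)\ge\tau-\delta$. For $\tau\ge1/2$, the relative and
additive tolerances differ by a factor of at most two.

\section{Framework and theoretical results}

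Fix known parameters $0<\lambda\le s\le1/p$, and let
$\ell(A)=\max\{\lambda,sP(A)\}$.

\begin{assumption}\label{asm}
$P_i(A)\ge\ell(A)$ for all $i\in[p]$ and $A\in\{A_{f^\star},A'_{f^\star}\}$.
\end{assumption}

For $s=\lambda$ this is exactly the assumption of \cite{CHKV}. A larger $s$
records the optional knowledge that each group has a share at least $s$ of the
two sets.

\subsection{The optimization framework}

Let $G=H^{-1}$. Define the estimates
\[
\tP_i(A)=\frac1N\sum_{a\in A}G_{\hat z_ai},\qquad
\Gamma_i(f)=\frac{\tP_i(A_f)}{\tP_i(A'_f)}.
\]
The rows of $G$ sum to one, so $\sum_i\tP_i(A)=P(A)$. We solve
\begin{equation}\tag{\bf RelFair}\label{prog}
\begin{aligned}
\min_{f\in\F}\ \Err(f)\quad\text{s.t.}\quad
&\tP_i(A)\ge\ell(A)/2\quad\text{for all } i\in[p],\ A\in\{A_f,A'_f\},\\
&\min_i\Gamma_i(f)\ge(1-\delta/2)\,\tau\max_i\Gamma_i(f).
\end{aligned}
\end{equation}
Since $HG=I$, the variables $\zeta_{ai}=G_{\hat z_ai}-\I[z_a=i]$ have mean zero,
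and $\tP_i(A)-P_i(A)=\frac1N\sum_{a\in A}\zeta_{ai}$.

\begin{definition}[\bf Noise parameters]
Let $V_{ki}=\sum_jH_{kj}G_{ji}^2-\I[k=i]$ be the variance of $\zeta_{ai}$ when
$z_a=k$. Set
\[
\alpha=\max_{k\ne i}V_{ki},\qquad \nu=\max_iV_{ii},\qquad B=\max_{i,j}|G_{ji}|.
\]
\end{definition}

\begin{lemma}[\bf Relations between the parameters]\label{lm:param}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $1\le B\le1+\nu+p\alpha$, and $\alpha,\nu\le B^2\le M^2$.
\item Suppose $p\alpha\le1/12$. Then $B\le2$ and $\nu\le54p\alpha$. Moreover,
$\E|\zeta_{ai}|$ is at most $18\alpha$ if $z_a\ne i$, and at most $18p\alpha$ if
$z_a=i$.
\item Suppose all $H_{ii}>1/2$. Then $\kappa/3\le\alpha\le8\kappa$ and
$\nu\le6p\kappa$.
\end{enumerate}
\end{lemma}

\subsection{Main theorems: Performance and optimality of Program \ref{prog}}

For $\rho\in(0,1]$ let $\Lambda(\rho)=t\ln(e/\rho)+\ln(p/\beta)$, and define
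\[
\Nl=\frac1{\lambda\delta^2}\Big(\frac\alpha s\,\Lambda(\lambda/s)+\nu\,\Lambda(p\lambda)\Big),
\qquad
\Nf=\frac1{\lambda\delta^2}\Big(\frac\alpha s\,\Lambda(\lambda/s)+\nu\,\Lambda(\lambda)\Big).
\]
The function $\Lambda(\rho)$ decreases and $\rho\Lambda(\rho)$ increases, so
\begin{equation}\label{eq:mono}
\Lambda(\lambda/s)\le\Lambda(p\lambda)\le\Lambda(\lambda)
\le p\,\Lambda(p\lambda)\le\Lambda(\lambda/s)/s.
\end{equation}

\begin{theorem}[\bf Performance of Program \ref{prog}]\label{thm:upper}
Under Assumption~\ref{asm}, returning an optimal solution of Program~\ref{prog}
solves Problem~\ref{prob} in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $q$ is linear-fractional and
$N\ge C\big(\Nf+B\Lambda(\lambda)/(\lambda\delta)\big)$.
\item $q$ is linear, $\tau\ge1/2$ and
$N\ge C\big(\Nl+\Lambda(\lambda/s)/(\lambda\delta)\big)$.
\item $q$ is linear, $\tau\ge1/2$, $\delta\ge C\alpha/\lambda$ and
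$N\ge C\ln(p/\beta)/(\lambda\delta)$. Here $\F$ may have any VC-dimension.
\end{enumerate}
\end{theorem}

For the lower bounds, $\Err$ is the zero-one risk. Let $N^\star(\F)$ be the least
$N_0$ such that, for each $N\ge N_0$, some algorithm solves Problem~\ref{prob} on
all datasets of size $N$ that satisfy Assumption~\ref{asm}. The algorithm may use
randomness, knows all parameters, and may output any function in
$\{0,1\}^{\mathcal X}$. Let $N^\star_t$ be the supremum of $N^\star(\F)$ over all
domains and all classes of VC-dimension at most $t$.

\begin{theorem}[\bf Lower bound for every noise matrix]\label{thm:lower}
Let $q$ be SR or FDR. Suppose $\tau\in[1/2,1)$, $s\le c/p$, $\beta\le c/p$ and
$\delta\le c\min\{1-\tau,\alpha/s\}$.
\begin{enumerate}[label=(\alph*)]
\item $N^\star_t\ge c\Nl$.
\item Every class $\F$ of VC-dimension $t\ge4$ has
$N^\star(\F)\ge c(\alpha/s+\nu)\Lambda(1)/(\lambda\delta^2)$.
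\item If $q$ is FDR and $\delta\le c\min\{1,\alpha\}/p$, then $N^\star_t\ge c\Nf$.
\end{enumerate}
\end{theorem}

\begin{corollary}[\bf Optimal dataset size]\label{cor:tight}
Under the hypotheses of Theorem~\ref{thm:lower}, the following hold with
universal constants.
\begin{enumerate}[label=(\roman*)]
\item For SR, $N^\star_t=\Theta(\Nl)$.
\item For FDR with $\delta\le c\min\{1,\alpha\}/p$, $N^\star_t=\Theta(\Nf)$.
\item For SR with $s=\lambda$ and all $H_{ii}>1/2$, $N^\star(\F)$ is given by
\eqref{eq:new} for every class of VC-dimension $t\ge4$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), $\delta\le\alpha/s$ makes the additional term in
Theorem~\ref{thm:upper}(b) at most $\Nl$. For (ii), Lemma~\ref{lm:param}(i) gives
$B\delta\le2\alpha+\nu$, so by \eqref{eq:mono} the additional term in
Theorem~\ref{thm:upper}(a) is at most $2\Nf$. For (iii),
Lemma~\ref{lm:param}(iii) and \eqref{eq:mono} show that $\Nl$ has order
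\eqref{eq:new}, and Theorem~\ref{thm:lower}(b) matches it.
\end{proof}

\begin{remark}[\bf Comparison with \eqref{eq:old}]
Take $s=\lambda$. By Lemma~\ref{lm:param}(i) and \eqref{eq:mono},
Theorem~\ref{thm:upper}(a) needs at most
$CM^2(t+\ln(p/\beta))/(\lambda\delta)^2$ samples. So the logarithm multiplying
$t$ in \eqref{eq:old} is always removed. Two examples show how much more is
gained by passing from $M^2$ to $\kappa$.
\begin{itemize}
\item If a record is replaced by a uniformly random group with probability
$\eta\le1/3$, then $\kappa=\Theta(\eta/p)$, whereas $M\ge1$.
\item If a record is replaced by a default group with probability $1/4$, then
$G=\frac43I-\frac13\mathbf 1e_1^\top$. Thus $\kappa<1$, whereas $M^2\ge p^2/9$.
\end{itemize}
When $s$ is a constant, the dependence on $\lambda$ improves further, to
$\lambda^{-1}\ln(1/\lambda)$.
\end{remark}

\begin{remark}[\bf Necessity of Assumption~\ref{asm}]\label{rem:lambda}
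By Lemma~\ref{lm:param}(ii), $\alpha>0$ unless $\hat z_a$ determines $z_a$. When
$\alpha>0$, the bound in Theorem~\ref{thm:lower}(b) diverges as $s=\lambda\to0$.
Hence no finite threshold on $N$ works for all datasets without the assumption.
\end{remark}

\begin{remark}[\bf Several attributes or metrics]
Suppose $f^\star$ is optimal subject to $k$ fairness constraints and satisfies
Assumption~\ref{asm} for each. Impose the constraints of Program~\ref{prog} for
all $k$. The proof of Lemma~\ref{lm:det} uses only that $f^\star$ is fair and
satisfies the assumption, so Theorem~\ref{thm:upper} carries over with $\beta/k$
in place of $\beta$.
\end{remark}

\subsection{Proof overview}

Set $\lambda_i=0$ in case (a) of Theorem~\ref{thm:upper}. In cases (b) and (c),
set $w_i=P_i(A')$ and $\lambda_i=p\lambda w_i$. This quantity reflects a feature
of linear metrics: a fair classifier must give a large group a large numerator,
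so a large group tolerates a larger error. Theorem~\ref{thm:upper} follows at
once from the next two lemmas.

\begin{lemma}[\bf The estimates are accurate]\label{lm:conc}
In each case of Theorem~\ref{thm:upper}, with probability at least $1-\beta$,
\begin{equation}\label{eq:good}
|\tP_i(A)-P_i(A)|\le\frac\delta{128}\max\{P_i(A),\ell(A),\lambda_i\}
\quad\text{for all } i\in[p],\ f\in\F,\ A\in\{A_f,A'_f\}.
\end{equation}
\end{lemma}

\begin{lemma}[\bf Accurate estimates suffice]\label{lm:det}
If \eqref{eq:good} holds, then $f^\star$ is feasible for Program~\ref{prog}, and
every feasible $f$ has $\Omega(f)\ge(1-\delta)\tau$.
\end{lemma}

For Theorem~\ref{thm:lower}, we arrange feature values in $m$ rows of $R$ cells.
One hidden cell per row has a slightly different group composition. Accuracy
allows a classifier to accept at most $m$ cells, and fairness forces it to accept
most of the hidden ones. A successful algorithm must therefore extract about
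$m\ln R$ nats from the noisy attributes. Section~\ref{sec:lower} proves this
reduction once and applies it to three pairs of compositions.

\section{Proofs for Theorem~\ref{thm:upper}}

\subsection{Proof of Lemma~\ref{lm:param}}

\begin{proof}
(i) The identity $\sum_jH_{ij}G_{ji}=1$ gives $B\ge1$, and
$V_{ki}\le B^2\le M^2$ is immediate. Choose $j,i$ with $|G_{ji}|=B$. Then
$1=(GH)_{jj}\le B\sum_kH_{kj}$, so
\[
B\le\sum_kH_{kj}G_{ji}^2\le1+\sum_kV_{ki}\le1+\nu+p\alpha .
\]

(ii) Fix $i$, and let $o_j=\sum_{k\ne i}H_{kj}$. We have
\[
\sum_jo_jG_{ji}^2\le p\alpha\le\frac1{12}\le\frac1{12}\sum_jH_{ij}G_{ji}^2 .
\]
So some column $j$ has $o_j\le H_{ij}/12$. No column of $H$ is zero, so distinct
$i$ receive distinct columns. Renaming the observed symbols changes none of the
quantities in the claim, and we may assume $j=i$.

Now $H=(I+F)\,\mathrm{diag}(H_{ii})$, where $F\ge0$ has column sums at most
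$1/12$. The Neumann series gives $G_{ii}\ge10/11$. For $k\ne i$ we have
$H_{ki}G_{ii}^2\le\alpha$, so $H_{ki}\le3\alpha$ and $H_{kk}\ge3/4$. The rows of
$I-H$ thus have $\ell_1$-norm at most $1/2$, and a second Neumann series gives
$B\le2$.

Let $x=\max_{j\ne i}|G_{ji}|$ be attained at $j=k$. From $(HG)_{ki}=0$ we get
$\frac34x\le6\alpha+\frac14x$, that is, $x\le12\alpha$. If $z_a\ne i$, then
$\E|\zeta_{ai}|\le3\alpha B+x\le18\alpha$. If $z_a=i$, then
$\zeta_{ai}=-\sum_{l\ne i}\zeta_{al}$ gives $\E|\zeta_{ai}|\le18p\alpha$. Since
$|\zeta_{ai}|\le3$, we conclude that $\nu\le54p\alpha$.

(iii) Let $h=\max_{k\ne i}H_{ki}<1/2$, and now let $x$ be the largest
off-diagonal entry of $G$ in absolute value. Thus $\kappa=h+x^2$. Let
$\eta_i=1-H_{ii}\le\min\{1/2,ph\}$. From $(HG)_{ii}=1$,
\begin{equation}\label{eq:diag}
H_{ii}(G_{ii}-1)=\sum_{j\ne i}H_{ij}(1-G_{ji}),
\qquad\text{so}\qquad |G_{ii}-1|\le2\eta_i(1+x)\le1+x.
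\end{equation}
Hence $V_{ki}\le h(2+x)^2+x^2\le8\kappa$ for $k\ne i$, and
\[
V_{ii}\le(4\eta_i^2+\eta_i)(1+x)^2\le6\eta_i(1+x^2)\le6p\kappa .
\]
Conversely, $V_{ki}\ge H_{kk}G_{ki}^2$ gives $\alpha\ge x^2/2$. If $x>1$, this
implies $\alpha\ge h$. If $x\le1$, then \eqref{eq:diag} gives $G_{ii}\ge1$, so
$V_{ki}\ge H_{ki}$ and again $\alpha\ge h$. Thus $\kappa\le3\alpha$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:conc}}

Let $\omega_a$ be independent uniform signs. Besides symmetrization and the
contraction principle \cite{LT}, we use three standard results.
\begin{itemize}
\item \emph{Haussler's bound} \cite{Haussler}. For a probability measure $\mu$
and $\eps\in(0,1]$, a family of VC-dimension at most $t$ has an $\eps$-cover of
size at most $e(t+1)(2e/\eps)^t$ in the metric $\mu(A_1\triangle A_2)$.
\item \emph{Dudley's bound} \cite{LT}. If a finite set of vectors has Euclidean
norms at most $D$ and covering numbers $\mathcal N(y)$, then
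$\E\max_v|\langle\omega,v\rangle|\le C\int_0^D\sqrt{\ln(2\mathcal N(y))}\,dy$.
\item \emph{Talagrand's inequality} \cite{KR}. Let $\zeta_a$ be independent and
centered with $|\zeta_a|\le K$. Let $Z=\max_A|\sum_{a\in A}\zeta_a|$, where each
sum has variance at most $\sigma^2$. Then
$\Pr[Z>C(\E Z+\sigma\sqrt u+Ku)]\le e^{-u}$ for all $u>0$.
\end{itemize}

\begin{lemma}[\bf Relative deviations]\label{lm:relative}
Let $\mathcal C$ be a family of subsets of a finite set $J$, of VC-dimension at
most $t$. Let $(\zeta_a)_{a\in J}$ be independent and centered, with variances at
most $v$ and $|\zeta_a|\le K$. Let $\eps>0$, $\rho\in(0,1]$ and $u\ge1$. Suppose
\[
r\ge\rho|J|\qquad\text{and}\qquad
r\ge C\Big(\frac v{\eps^2}+\frac K\eps\Big)\Big(t\ln\frac e\rho+u\Big).
\]
Then, with probability at least $1-2e^{-u}$, every $A\in\mathcal C$ satisfies
$|\sum_{a\in A}\zeta_a|\le\eps\max\{|A|,r\}$.
\end{lemma}

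\begin{proof}
Fix an integer $j\ge0$. Maxima below range over $A\in\mathcal C$ with
$|A|\le2^jr$, and an empty maximum is zero. Let $L=t\ln(e/\rho)$ and
\[
Z_j=\max_A\Big|\sum_{a\in A}\zeta_a\Big|,\quad
\mathcal R=\E\max_A\Big|\sum_{a\in A}\omega_a\zeta_a\Big|,\quad
U=\max_A\sum_{a\in A}\zeta_a^2,\quad W=\sum_{a\in J}\zeta_a^2 .
\]
Condition on $\zeta$, and apply Haussler's bound to the measure
$\mu(a)=\zeta_a^2/W$. By Dudley's bound,
\[
\E_\omega\max_A\Big|\sum_{a\in A}\omega_a\zeta_a\Big|
\le C\int_0^{\sqrt U}\!\sqrt{t\ln\frac{eW}{y^2}}\,dy
\le C\sqrt{tU\ln\frac{eW}U}
\le C\sqrt{t\Big(U\ln\frac1\rho+\rho W\Big)} .
\]
The last step is $\ln(ex)\le x$ for $x=\rho W/U$. If $U=0$, the left side is zero.

We have $\rho\,\E W\le rv$. Symmetrization, followed by contraction with the
multipliers $\zeta_a/K$, gives $\E U\le2^jrv+2K\mathcal R$. By Jensen's
inequality, $\mathcal R^2\le CL(2^jrv+K\mathcal R)$. Therefore
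\[
\E Z_j\le2\mathcal R\le C\big(\sqrt{2^jrvL}+KL\big).
\]
By Talagrand's inequality, except with probability $e^{-2^ju}$,
\[
Z_j\le C2^j\big(\sqrt{rv(L+u)}+K(L+u)\big)\le\eps2^{j-1}r .
\]
These probabilities sum to at most $2e^{-u}$. Given $A$, the least $j$ with
$|A|\le2^jr$ satisfies $2^{j-1}r\le\max\{|A|,r\}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:conc}]
The families $\{A_f\}$ and $\{A'_f\}$ have VC-dimension at most $t$, because
distinct traces on a set of samples come from distinct predictions on it. Put
$\eps_0=\delta/256$.

In cases (a) and (b), we split $\sum_{a\in A}\zeta_{ai}$ according to whether
$z_a=i$. We apply Lemma~\ref{lm:relative} to both parts, both families and all
$i$, with $K=2B$ and $u=\ln(8p/\beta)\le4\ln(p/\beta)$. The total failure
probability is at most $\beta$. Adding the bounds for the two parts will give
\eqref{eq:good}.

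\paragraph{Other groups.}
Take $J=\{a:z_a\ne i\}$, $v=\alpha$, $\eps=\eps_0s$, $\rho=\lambda/s$ and
$r=\rho N$. This part is at most $\eps_0N\ell(A)$ in absolute value, provided
\[
\lambda N\ge C\Big(\frac\alpha{s\delta^2}+\frac B\delta\Big)\Lambda(\lambda/s).
\]
This holds in case (a) by \eqref{eq:mono}. It holds in case (b) by
\eqref{eq:mono} and $B\le1+\nu+\alpha/s$.

\paragraph{Own group, case (a).}
Take $J=\{a:z_a=i\}$, $v=\nu$, $\eps=\eps_0$, $\rho=\lambda$ and $r=\lambda N$.
The conditions of Lemma~\ref{lm:relative} hold, and this part is at most
$\eps_0N\max\{P_i(A),\lambda\}$.

\paragraph{Own group, case (b).}
All sets now lie in $A'$. Take $J=\{a\in A':z_a=i\}$, so $|J|=w_iN$. For
$\gamma\in\{ps,1\}$, take $v=\nu$, $\eps=\eps_0\gamma$, $\rho=p\lambda/\gamma$ and
$r=N\max\{\lambda,\lambda_i\}/\gamma\ge\rho|J|$. This part is at most
$\eps_0N\max\{P_i(A),\lambda,\lambda_i\}$, provided
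\[
\lambda N\ge C\Big(\frac\nu{\gamma\delta^2}+\frac B\delta\Big)\Lambda(p\lambda/\gamma).
\]
If $p\alpha\le1/12$, choose $\gamma=ps$. The condition holds because $B\le2$ and
$\nu/\gamma\le54\alpha/s$. Otherwise choose $\gamma=1$. The condition then follows
from $B\le\nu+13p\alpha$ and \eqref{eq:mono}.

\paragraph{Case (c).}
Here $p\alpha\le\alpha/\lambda\le1/12$. Every sum $\sum_{a\in A}\zeta_{ai}$ is
bounded in absolute value by $X_i=\sum_{a\in A'}|\zeta_{ai}|$. By
Lemma~\ref{lm:param}(ii), the terms of $X_i$ lie in $[0,3]$ and
\[
\E X_i\le18\alpha N(1+pw_i)\le\mu_i:=\eps_0N\max\{\lambda,\lambda_i\}.
\]
The Chernoff bound gives $\Pr[X_i>2\mu_i]\le e^{-\mu_i/9}\le\beta/p$, as required.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:det}}

\begin{proof}
We claim that if $f$ equals $f^\star$ or is feasible, then
\begin{equation}\label{eq:rel}
|\tP_i(A)-P_i(A)|\le\frac\delta8\max\{P_i(A),\tP_i(A)\}
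\quad\text{for all } i\in[p],\ A\in\{A_f,A'_f\}.
\end{equation}

First let $f=f^\star$, so that $\ell(A)\le P_i(A)$. In cases (b) and (c),
$\max_jq_j(f^\star)\ge P(A_{f^\star})/P(A')\ge p\lambda$. Hence
$P_i(A)\ge q_i(f^\star)w_i\ge\tau p\lambda w_i\ge\lambda_i/2$. In all cases, the
right side of \eqref{eq:good} is thus at most $\delta P_i(A)/64$. This proves
\eqref{eq:rel}. It also gives $\tP_i(A)\ge P_i(A)/2$, so $f^\star$ satisfies the
first constraint of the program.

Next let $f$ be feasible, so that $\ell(A)\le2\tP_i(A)$. In cases (b) and (c),
the previous paragraph gives $\tP_i(A')\ge w_i/2\ge\lambda_i/2$. Also,
\[
\max_j\Gamma_j(f)\ge\frac{\sum_j\tP_j(A_f)}{P(A')}\ge\frac{p\lambda}2 .
\]
The second constraint gives $\Gamma_i(f)\ge p\lambda/8$, so
$\tP_i(A_f)\ge\lambda_i/16$. In all cases,
$\max\{\ell(A),\lambda_i\}\le16\tP_i(A)$, and \eqref{eq:rel} follows from
\eqref{eq:good}.

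By \eqref{eq:rel}, $P_i(A)$ and $\tP_i(A)$ are positive, and each is at least
$1-\delta/8$ times the other. So each of $\Omega(f)$ and
$\min_i\Gamma_i(f)/\max_i\Gamma_i(f)$ is at least $(1-\delta/8)^4\ge1-\delta/2$
times the other. Therefore $f^\star$ satisfies the second constraint, and every
feasible $f$ has $\Omega(f)\ge(1-\delta/2)^2\tau\ge(1-\delta)\tau$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

The hypotheses give $1/2\le\tau\le1-8\delta$, $\delta\le1/1600$ and
$\beta\le1/(64p)$. Distributions on $[p]$ are row vectors, so a group drawn from
$\pi$ is observed with law $\pi H$.

\subsection{From gadgets to hard datasets}

\begin{definition}[\bf Gadget]
A \emph{gadget of strength $\chi$} consists of distributions $\pi^+,\pi^-$ on
$[p]$, distinct groups $k,r$, and weights $g_1,\dots,g_p>0$. With $g=\min_lg_l$
and $\bar g=\sum_lg_l$, we require:
\begin{enumerate}[label=(G\arabic*)]
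\item $\pi^\pm_l\le g_l$ for all $l$, $\bar g\ge2$, and $100s\bar g\le g\le2$;
\item $\delta+\pi_l^\pm(1-\pi_l^\pm)/g_l\le\chi/1000$ for all $l$;
\item $\psi_kv_k/g_k-\psi_rv_r/g_r\ge80\delta$ for all $\psi_k,\psi_r\in[1/5,1]$
and $v\in\{\pi^+,\pi^+-\pi^-\}$;
\item $\KL(\pi^+H\,\|\,\pi^-H)$ and $\KL(\pi^-H\,\|\,\pi^+H)$ are at most
$\delta^2g/\chi$.
\end{enumerate}
\end{definition}

Condition (G2) keeps the true group counts stable. Condition (G3) makes the two
compositions differ in fairness, and (G4) makes them hard to tell apart.

Consider distinct points of $\mathcal X$ consisting of $x_+$, $x_-$, and $m$ rows
of $R$ \emph{cells} each. For a set $T$ of cells, let $f_T$ be the indicator of
$T\cup\{x_+\}$ on these points. A \emph{transversal} is a set $\sigma$ with one
cell in each row.

\begin{lemma}[\bf Reduction]\label{lm:red}
Suppose there is a gadget of strength $\chi$, and that $\F$ realizes $f_\sigma$
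for every transversal $\sigma$. Suppose $2\le R\le g/(32\lambda\bar g)$ for SR,
or $2\le R\le g/(32\lambda)$ for FDR. Then
\[
N^\star(\F)\ge\frac{\chi E}{1600\lambda\delta^2},
\qquad\text{where } E=m\ln R+\ln\frac p\beta .
\]
\end{lemma}

\begin{proof}
Let $n=\lfloor\chi E/(50\delta^2gm)\rfloor$ and $K=mn$. Since $\chi\ge1000\delta$
and $g\le2$, we have $n\ge1$ and
\begin{equation}\label{eq:K}
\frac1\delta\le\frac{\chi E}{100\delta^2}\le gK\le\frac{\chi E}{50\delta^2}.
\end{equation}

\paragraph{The dataset.}
Fix a transversal $\sigma$. Each cell holds $n$ samples with label $0$. Their
groups are drawn independently, from $\pi^+$ in the cells of $\sigma$ and from
$\pi^-$ elsewhere. Let $n_l(T)$ count the samples of group $l$ in $T$, and let
$\bar n_l(T)$ be its mean. Put $b_l=\lceil g_lK\rceil\le2g_lK$. By (G1),
$\bar n_l(T)\le g_lK\le b_l$ whenever $|T|\le m$.

For SR, let $Q=g/(16\lambda\bar g)\ge2R$, and let $T'$ denote the set of all
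cells, whatever $T$ is. For FDR, let $Q=4$ and $T'=T$. Set
$Q_k=Qe^{-8\delta}/\tau\in[Q,2Q]$, and $Q_l=Q$ for $l\ne k$. Define
\[
d_l=\big\lceil Q_l\,(b_l+\bar n_l(\sigma))-b_l-\bar n_l(\sigma')\big\rceil ,
\]
which does not depend on $\sigma$. For SR, $d_l\ge(R-1)b_l$, because the cells
split into $R$ transversals. For FDR, $d_l\ge3b_l$. Add the following
deterministic samples.
\begin{itemize}
\item For SR, group $l$ has $b_l$ samples at $x_+$ with label $1$, and $d_l$
samples at $x_-$ with label $0$.
\item For FDR, group $l$ has $b_l$ samples at $x_+$ with label $0$, and $d_l$
samples at $x_+$ with label $1$. Group $1$ also has
$\lceil gK/(16\lambda)\rceil$ samples at $x_-$ with label $0$.
\end{itemize}
For both metrics,
\begin{equation}\label{eq:q}
q_l(f_T)=\frac{b_l+n_l(T)}{b_l+d_l+n_l(T')} .
\end{equation}
Let $\bar q_l(T)$ be this fraction with $\bar n_l$ in place of $n_l$. The choice
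of $d_l$ and \eqref{eq:K} give
\begin{equation}\label{eq:cal}
e^{-\delta}/Q_l\le\bar q_l(\sigma)\le1/Q_l .
\end{equation}
The denominators of the $\bar q_l(\sigma)$ sum to a number in
$[Q\bar gK,7Q\bar gK]$. For SR, this sum is the dataset size $N$. For FDR,
$N\le28\bar gK+RK+\lceil gK/(16\lambda)\rceil$, and $\bar g\le g/(100\lambda)$ by
(G1). In both cases $N$ is deterministic, and
\begin{equation}\label{eq:N}
gK/(16\lambda)\le N\le gK/\lambda .
\end{equation}
By \eqref{eq:K} and \eqref{eq:N}, it suffices to show that no algorithm solves
Problem~\ref{prob} at this size.

\paragraph{Accuracy limits the number of accepted cells.}
Compared with $f_\emptyset$, rejecting $x_+$ adds more than $K$ errors, and so
does accepting $x_-$. Each accepted cell adds $n$ errors. Hence every $f$ with
$\Err(f)\le\Err(f_\sigma)$ agrees on the dataset with some $f_T$ with $|T|\le m$.

\paragraph{The true counts are stable.}
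Let $\mathcal G$ be the event that $|n_l(T)-\bar n_l(T)|\le\delta g_lK$ for all
$l$ and all $|T|\le m$. By Bernstein's inequality, (G2) and \eqref{eq:K}, each of
these bounds fails with probability at most
$2\exp(-500\delta^2g_lK/\chi)\le2e^{-5E}$. There are at most
$p(eR)^m\le pR^{3m}$ of them, so $\Pr[\mathcal G]\ge1-\beta$.

On $\mathcal G$, the numerator and denominator in \eqref{eq:q} are within factors
$1\pm\delta$ of their means. For the SR denominator this uses
$\delta Rb_l\le\delta(b_l+d_l)$. Therefore
\begin{equation}\label{eq:stable}
|\ln q_l(f_T)-\ln\bar q_l(T)|\le3\delta\qquad\text{for all $l$ and all } |T|\le m .
\end{equation}

\paragraph{Assumption~\ref{asm} holds on $\mathcal G$.}
By \eqref{eq:cal} and \eqref{eq:stable},
$\Omega(f_\sigma)\ge e^{-7\delta}Q/Q_k\ge\tau$. So $f^\star$ agrees with some
$f_T$ with $|T|\le m$. Each of its numerators in \eqref{eq:q} is at least
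$gK\ge\lambda N$, and so is each denominator. The numerators sum to at most
$3\bar gK$, so by (G1) each has a share at least $2s$ of their sum. Since
$\Omega(f^\star)\ge1/2$, each denominator has a share at least $s$ of the sum of
the denominators.

\paragraph{Fairness reveals the transversal.}
Let $|T|\le m$, $x=|T\cap\sigma|/m$ and $y=|T\setminus\sigma|/m$. Suppose
$x\le3/4$. Then
\[
v:=\frac{\bar n(\sigma)-\bar n(T)}K=(1-x-y)\,\pi^++y\,(\pi^+-\pi^-),
\]
and both coefficients are non-negative. View $\ln\bar q_l(T)$ as a function of
$w=\bar n_l(T)\in[0,g_lK]$. Its derivative is $\frac1{b_l+w}$ for SR, and
$\frac1{b_l+w}\cdot\frac{d_l}{b_l+w+d_l}$ for FDR. Both lie between $1/(5g_lK)$
and $1/(g_lK)$. By the mean value theorem and (G3), for some
$\psi_k,\psi_r\in[1/5,1]$,
\[
\ln\frac{\bar q_k(\sigma)}{\bar q_r(\sigma)}-\ln\frac{\bar q_k(T)}{\bar q_r(T)}
=\psi_k\frac{v_k}{g_k}-\psi_r\frac{v_r}{g_r}\ge80\delta(1-x)\ge20\delta .
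\]
By \eqref{eq:cal}, the first logarithm is at most $\ln\tau+9\delta$. On
$\mathcal G$, \eqref{eq:stable} now gives
\[
\Omega(f_T)\le q_k(f_T)/q_r(f_T)\le\tau e^{-5\delta}<(1-\delta)\tau .
\]

\paragraph{The noisy attributes do not reveal it.}
Suppose an algorithm solves Problem~\ref{prob} at size $N$. Let
$\mathbb P_\sigma$ be the law of its output, and $\mathbb P_0$ the law when all
cells use $\pi^-$. Let $\mathcal E_\sigma$ be the event that the output agrees
with some $f_T$ with $|T|\le m$ and $|T\cap\sigma|>3m/4$. We have shown that
$\mathbb P_\sigma[\mathcal E_\sigma]\ge1-2\beta$.

The input depends on $\sigma$ only through the observed attributes in the cells,
which are independent with laws $\pi^\pm H$. Put
$\mathcal I=K\delta^2g/\chi\le E/50$. By (G4) and data processing,
$\KL(\mathbb P_\sigma\|\mathbb P_0)\le\mathcal I$ and
$\KL(\mathbb P_{\sigma_1}\|\mathbb P_{\sigma_2})\le2\mathcal I$.

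For disjoint $\sigma_1,\sigma_2$, the events $\mathcal E_{\sigma_1}$ and
$\mathcal E_{\sigma_2}$ are disjoint. The Bretagnolle--Huber inequality
$\mathbb P[\mathcal E^c]+\mathbb Q[\mathcal E]\ge\frac12e^{-\KL(\mathbb P\|\mathbb Q)}$
(see \cite{Tsy}) gives $8\beta\ge e^{-2\mathcal I}$. Since $\beta\le1/(64p)$,
\begin{equation}\label{eq:two}
8\ln2\le\ln(p/\beta)\le2\ln\frac1{8\beta}\le4\mathcal I .
\end{equation}

Now draw $\sigma$ uniformly. Fix $T$ with $|T|\le m$, having $m_j$ cells in row
$j$. The AM--GM inequality gives
\[
\E_\sigma R^{|T\cap\sigma|}=\prod_{j=1}^m\Big(1+m_j\frac{R-1}R\Big)
\le(2-1/R)^m\le R^{2m/3}.
\]
By Markov's inequality, $\E_\sigma\mathbb P_0[\mathcal E_\sigma]\le R^{-m/12}$.
Apply data processing to the two joint laws of $\sigma$ and the output, as in
Fano's inequality. This gives
\[
\mathcal I\ge(1-2\beta)\frac{m\ln R}{12}-\ln2 .
\]
With \eqref{eq:two}, we get $m\ln R\le24(\mathcal I+\ln2)\le36\mathcal I$. Hence
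$E\le40\mathcal I\le0.8E$, a contradiction.
\end{proof}

\subsection{Constructing gadgets from the noise matrix}

\begin{lemma}[\bf Least favourable direction]\label{lm:dir}
Let $\pi$ be a distribution on $[p]$, let $\hat Z\sim\pi H$, and let $\Sigma$ be
the covariance matrix of $(G_{\hat Zl})_{l\in[p]}$. Fix $\theta\in\mathbb R$ and
$i$ with $\Sigma_{ii}>0$. Set $\Delta_l=\theta\,\Sigma_{il}/\Sigma_{ii}$. Then
\[
\Delta_i=\theta,\qquad\sum_l\Delta_l=0,\qquad
|\Delta_l|\le|\theta|\sqrt{\Sigma_{ll}/\Sigma_{ii}} .
\]
If $\pi^\pm\ge\pi/2$ are distributions with $\pi^+-\pi^-=\Delta$, then both
divergences in (G4) are at most $2\theta^2/\Sigma_{ii}$.
\end{lemma}

\begin{proof}
The displayed claims follow from $G\mathbf1=\mathbf1$ and Cauchy--Schwarz. Since
$\E\,G_{\hat Zi}=\pi_i$, we have
$\Sigma_{il}=\sum_j(\pi H)_j(G_{ji}-\pi_i)G_{jl}$. Then $GH=I$ gives
\[
(\Delta H)_j=\frac\theta{\Sigma_{ii}}(\pi H)_j(G_{ji}-\pi_i).
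\]
In particular, $\pi^+H$ and $\pi^-H$ agree outside the support of $\pi H$.
Bounding KL by the chi-square divergence, both divergences are at most
$2\sum_{j:(\pi H)_j>0}(\Delta H)_j^2/(\pi H)_j=2\theta^2/\Sigma_{ii}$.
\end{proof}

Each gadget below takes $|\theta|=800\delta g$. By Lemma~\ref{lm:dir}, (G4) then
holds with
\[
\chi=\frac{\Sigma_{ii}}{2\cdot800^2\,g}.
\]
When $\pi$ is the point mass $e_k$, we have $\Sigma_{ll}=V_{kl}$, and we use
\begin{equation}\label{eq:split}
\pi_l^\pm=\max\{\pm\Delta_l,0\}\ \text{ for } l\ne k,\qquad
\pi_k^\pm=1-\sum_{l\ne k}\pi_l^\pm .
\end{equation}
This choice randomizes few individuals, which is what yields (G2) at low noise.

\paragraph{Gadget I: strength $\Theta(\alpha/s)$.}
Choose $k\ne r$ with $V_{kr}=\alpha$. Let $g_k=2$, and $g_l=g=300s$ for $l\ne k$.
Since $s\le c/p$, we have $pg\le1/5$ and $\bar g\le3$. Take $\pi=e_k$, $i=r$,
$\theta=-800\delta g$, and \eqref{eq:split}.

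By maximality of $V_{kr}$, we have $|\Delta_l|\le|\theta|$ for $l\ne k$. So
$|\Delta_k|$ and $1-\pi_k^\pm$ are at most $p|\theta|\le160\delta\le1/2$. This
gives (G1) and $\pi^\pm\ge\pi/2$. The left side of (G2) is at most $801\delta$,
so (G2) follows from $\delta\le c\alpha/s$. Since $\pi^+_r=0$, the left side of
(G3) is at least $1/20\ge80\delta$ for $v=\pi^+$. For $v=\Delta$ it is at least
$160\delta-80\delta$.

\paragraph{Gadget II: strength $\Omega(\nu)$, when $\nu$ exceeds a universal constant $\nu_0$.}
Let $\pi$ be uniform, and let $i=k$ maximize $\Sigma_{ii}$. By the law of total
variance, $\Sigma_{ll}\ge V_{ll}/p$ for all $l$, so $\Sigma_{kk}\ge\nu/p$. Take
$g=2/p$, $\theta=800\delta g$, $\pi^-=\pi$ and $\pi^+=\pi+\Delta$. Choose $r$
with $\Delta_r<0$. Let $g_r=10g$, and $g_l=g$ for $l\ne r$.

Since $\delta\le c$, all $|\Delta_l|\le\theta\le1/(2p)$. Also
$2\le\bar g\le11$. This gives (G1) and $\pi^\pm\ge\pi/2$. The left side of (G2)
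is at most $2$, so (G2) holds if $\nu_0$ is large enough. The left side of (G3) is
at least $1/10-1/20$ for $v=\pi^+$, and at least $160\delta$ for $v=\Delta$.

\paragraph{Gadget III: strength $\Theta(\nu)$, when $\nu\ge\alpha$ and $p\delta\le c\min\{1,\nu\}$.}
Choose $i=k$ with $V_{kk}=\nu$, and let all $g_l=2$. Take $\pi=e_k$,
$\theta=1600\delta$, and \eqref{eq:split}. Choose $r$ with $\Delta_r<0$.

Since $\nu\ge\alpha$, all $|\Delta_l|\le\theta$, so
$1-\pi_k^\pm\le p\theta\le1/2$. This gives (G1) and $\pi^\pm\ge\pi/2$. The left
side of (G2) is at most $801p\delta$, so (G2) holds. Since $\pi_r^+=0$, the left
side of (G3) is at least $1/20$ for $v=\pi^+$. For $v=\Delta$ it is at least
$160\delta$.

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Take $m=t$, and let $\F$ consist of the functions $f_\sigma$. No member
accepts two cells in one row, and all members agree on $x_\pm$. So the
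VC-dimension is $t$.

Apply Lemma~\ref{lm:red} to Gadget I with $R=\lfloor3s/\lambda\rfloor$, which
(G1) permits. This gives the first term of $\Nl$. If $\nu\ge\nu_0$, Gadget II
with $R=\lfloor1/(176p\lambda)\rfloor$ gives the second term. If $\nu<\nu_0$, then
$\nu\le Cp\alpha$: this is Lemma~\ref{lm:param}(ii) when $p\alpha\le1/12$, and is
immediate otherwise. In that case \eqref{eq:mono} bounds the second term by a
constant times the first.

(b) Choose $x_+$, $x_-$ and the cells inside a shattered set of size $t$, with
$R=2$ and $m=\lfloor(t-2)/2\rfloor\ge t/5$. Then $E=\Omega(\Lambda(1))$. Gadget I
gives the term $\alpha/s$. Gadget II gives the term $\nu$ if $\nu\ge\nu_0$, and
otherwise $\nu\le Cp\alpha\le C\alpha/s$.

(c) Part (a) gives the first term of $\Nf$. If $\nu<\alpha$, it dominates the
second by \eqref{eq:mono}. Otherwise, apply the FDR case of Lemma~\ref{lm:red} to
Gadget III, with $m=t$, $R=\lfloor1/(16\lambda)\rfloor$ and $\F=\{f_\sigma\}$.
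\end{proof}

\begin{remark}[\bf Singular matrices]
If $\Delta H=0$ for some $\Delta\ne0$, then $\sum_l\Delta_l=\Delta H\mathbf1=0$.
Scale $\Delta$ so that $\Delta_k=\max_l|\Delta_l|=1600\delta/p$ for some $k$, and
use it in Gadget II. The divergences vanish, so the strength can be arbitrarily
large. Thus, in the range of Theorem~\ref{thm:lower} with $\alpha=\infty$, we get
$N^\star(\F)=\infty$ for every class of VC-dimension at least $4$.
\end{remark}

\section{Conclusion, limitations \& future work}

The cost of flipping noise in fair classification is governed by two variances of
the inverse noise matrix. A single denoised program attains the optimal dataset
size for every non-singular matrix, in the ranges of Corollary~\ref{cor:tight}.

Those ranges have limits. The lower bounds concern SR and FDR, need $ps$ and
$p\beta$ to be small, and do not cover $\tau=1$. The exact result for FDR also
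needs $\delta\le c\min\{1,\alpha\}/p$, and we do not know its exact order for all
larger $\delta$. As in \cite{CHKV}, the guarantees refer to the underlying
dataset, assume that $H$ is known, and concern an exact optimum of a non-convex
program. We have not optimized constants or run experiments. A natural next step
is to find the optimal dataset size when $H$ must itself be estimated from a small
audited sample.

\end{document}
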